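# SHARP RESIDUAL EXPONENT OF AN INERTIAL SHRINKING PROJECTION ALGORITHM WITH REGULAR WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tan and Xu's inertial shrinking projection algorithm without extrapolating step, applied to one firmly nonexpansive mapping $F$ from a single initial point. Take the weights $\psi_n=(n+1)/(n+2)$, which their theorem excludes, and any bounded inertial parameters. We show that the algorithm still converges strongly to the nearest fixed point and that its auxiliary sequence satisfies $\|z_n-Fz_n\|=O(n^{-3/4})$. We then prove that the exponent $3/4$ cannot be increased by any weights in $[1/2,1)$ for which $1/(1-\psi_n)$ has bounded increments, whatever inertial parameters in $[0,1]$ are used. This worst-case lower bound allows the dimension to grow with the number of iterations. It matches the upper bound up to a logarithmic factor.

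**Keywords.** Firmly nonexpansive mapping; Halpern iteration; Inertial algorithm; Lower bound; Shrinking projection.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $P_C$ is the nearest point mapping onto a nonempty closed convex set $C$. A mapping $F:H\to H$ is firmly nonexpansive if
$$\langle Fx-Fy,(x-Fx)-(y-Fy)\rangle\ge0,\quad \forall x,y\in H.$$
Equivalently, $F=(I+T)/2$ with $T$ nonexpansive. We assume that the fixed point set $\mathrm{Fix}(F)$ is nonempty, and we measure the accuracy of a point $z$ by its residual $\|z-Fz\|$.

In 1967, Halpern [1] studied the iteration
$$z_{n+1}=(1-\psi_n)z_0+\psi_nFz_n.\tag{1.1}$$
For $\psi_n=(n+1)/(n+2)$, Lieder [2] bounded its residual by $2\,\mathrm{dist}(z_0,\mathrm{Fix}(F))/(n+1)$. The order $1/n$ is optimal for deterministic methods; see Park and Ryu [3].

In 2008, Takahashi, Takeuchi and Kubota [4] obtained strong convergence by projecting the initial point onto a shrinking family of sets. Malitsky and Semenov [5], Dong and Lu [6] and Kazmi et al. [7] later developed hybrid projection methods that use an auxiliary sequence. In 2020, Tan and Xu [8] combined these ideas with inertia. For one mapping and one initial point $x_{-1}=x_0=z_0$, their Algorithm (3.1) reads
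$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
z_{n+1}=(1-\psi_n)w_n+\psi_nFz_n,\\
C_{n+1}=\{y\in C_n:\|z_{n+1}-y\|^2\le(1-\psi_n)\|w_n-y\|^2+\psi_n\|z_n-y\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases}\tag{1.2}$$
where $C_0=H$ and $0<\psi_n<1$. In their notation, this is the case $C=H$, $A=B=0$, $S=I$ and $\nu_n=1/2$. They proved strong convergence when $\{\delta_n\}$ is bounded and $\{\psi_n\}$ stays away from $0$ and $1$. The latter requirement is their condition (C2). They gave no rate.

For related projection schemes, Marques Alves et al. [9] obtained best-iterate estimates of order $n^{-1/2}$ in the presence of inertia, and Pang [10] gave lower bounds for Haugazeau's best approximation algorithm.

The second line of (1.2) is (1.1) with a moving anchor. It is therefore natural to ask how close (1.2) comes to Halpern's rate once (C2) is dropped. For given sequences $\{\psi_n\}$ and $\{\delta_n\}$, put
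$$\mathcal R_N=\sup\frac{\|z_N-Fz_N\|}{\mathrm{dist}(x_0,\mathrm{Fix}(F))},$$
where the supremum runs over all $H$, $F$ and $x_0\notin\mathrm{Fix}(F)$. We prove the following.

- Halpern's weights and any bounded inertial parameters give $\mathcal R_N=O(N^{-3/4})$.
- If $\psi_n\in[1/2,1)$, the sequence $1/(1-\psi_n)$ has bounded increments, and $\delta_n\in[0,1]$, then $\mathcal R_N\ge cN^{-3/4}/\log N$ for all large $N$.

The upper bound combines a known type of potential function for (1.1) (see Diakonikolas [11]) with a block estimate in the spirit of Young [12]. For the lower bound, we prescribe finitely many values of $F$ and extend them, as is customary in performance estimation [13]. The main work is to choose these values so that the motion of the anchor amplifies the residual.

Section 2 collects auxiliary facts. Sections 3 and 4 contain the upper and lower bounds. Section 5 applies them to specific weights.

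## 2. PRELIMINARIES

Write $\alpha_n=1-\psi_n$, $p_n=Fz_n$ and $u_n=p_n-z_n$. Expanding the squares in (1.2) shows that $C_{n+1}$ consists of the points $y\in C_n$ with
$$\langle u_n,y-p_n\rangle\ge-\tfrac12\|u_n\|^2-\tfrac12\alpha_n\|p_n-w_n\|^2.\tag{2.1}$$
We call (2.1) the $n$th cut. We also have
$$p_{n+1}-p_n=u_{n+1}+\alpha_n(w_n-p_n).\tag{2.2}$$
Since $C_n$ is polyhedral, a point $x\in C_n$ equals $P_{C_n}x_0$ exactly when $x-x_0$ is a nonnegative combination of the normals $u_k$ of cuts active at $x$.

Every fixed point satisfies (2.1). Let $x^*=P_{\mathrm{Fix}(F)}x_0$, $R=\|x^*-x_0\|$ and $\xi_n=\|x_n-x_0\|^2$. Because the sets $C_n$ are nested, the projection inequality gives
$$\xi_n+\|x_n-x^*\|^2\le R^2,\qquad \|x_k-x_j\|^2\le\xi_k-\xi_j\quad(-1\le j\le k).\tag{2.3}$$

We may also run (1.2) without a mapping, by prescribing $u_n$ and using $p_n=z_n+u_n$ in place of $Fz_n$.

**Lemma 2.1.** (cf. [13]) *Suppose that such a run and a point $q$ satisfy*
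$$\langle u_k-u_n,p_n-p_k\rangle\ge0,\qquad\langle u_n,q-p_n\rangle\ge0\qquad(0\le k,n\le N).\tag{2.4}$$
*Then some firmly nonexpansive $F:H\to H$ satisfies $Fq=q$ and $Fz_n=p_n$ for all $n\le N$.*

*Proof.* Condition (2.4) says that $z_n\mapsto2p_n-z_n$, $q\mapsto q$ is a well-defined nonexpansive mapping. By Kirszbraun's theorem [14], it has a nonexpansive extension $T:H\to H$. Take $F=(I+T)/2$. □

**Lemma 2.2.** *Let $\psi_n\ge1/2$ and $\delta_n\in[0,1]$. The run on the real line with $u_n\equiv1$ satisfies*
$$0\le z_n-x_n\le\tfrac12,\quad\tfrac14\le x_{n+1}-x_n\le1,\quad z_{n+1}-z_n\ge\tfrac14,\quad p_n-x_{n+1}\le\tfrac{17}{16},$$
*and $C_{n+1}=[x_{n+1},\infty)$.*

*Proof.* Assume inductively that $d=z_n-x_n\in[0,1/2]$ and $w_n-x_n\in[0,1]$. Then $y=p_n-w_n\in[0,d+1]$. The boundary point of the $n$th cut exceeds $x_n$ by $d+\frac12-\frac12\alpha_ny^2\in[\frac14,1]$, so it is $x_{n+1}$. The remaining claims follow from
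$$z_{n+1}-z_n=1-\alpha_ny,\quad z_{n+1}-x_{n+1}=\tfrac12\big(\psi_n+\alpha_n(y-1)^2\big),\quad p_n-x_{n+1}=\tfrac12(1+\alpha_ny^2).\qquad\square$$

Fix a positive integer $m$ and put $\gamma(s)=\operatorname{sech}(s/m)$. This function has a positive Fourier transform. Hence there is a Euclidean space $E$ with a basis of unit vectors $g_0,\dots,g_{m^2}$ such that
$$\langle g_j,g_k\rangle=\gamma(j-k).$$
The *density* of $V=\sum_j\theta_jg_j$ is the maximum of $\sum_{j\in I}|\theta_j|$ over all sets $I$ of $m$ consecutive integers.

**Lemma 2.3.** *The following statements hold with absolute implied constants.*

(i) *$\gamma(s)\le2e^{-|s|/m}$, $m|\gamma'|\le\gamma$ and $m^2|\gamma''|\le\gamma$. Also $\gamma(s+s')\le\gamma(s)\gamma(s')$ for $s,s'\ge0$.*

(ii) *$\gamma(s-2m)\le\frac12\gamma(s)-7m\gamma'(s)$ for $s\ge0$.*

(iii) *If $V\in\operatorname{span}\{g_0,\dots,g_t\}$ has density at most $\Delta$, then*
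$$\langle g_k,V\rangle=O\big(\Delta e^{-(k-t)_+/m}\big),\qquad\|V\|^2=O\big(\Delta^2(t+m)/m\big),$$
$$\langle g_j-g_k,V\rangle=O\big(\Delta\min\{1,|j-k|/m\}\big).$$

*Proof.* Part (i) is elementary. For (ii), put $\vartheta=-m\gamma'(s)/\gamma(s)=\tanh(s/m)$. The ratio $\gamma(s-2m)/\gamma(s)=1/(\cosh2-\vartheta\sinh2)$ is convex in $\vartheta\in[0,1]$, and it is at most $\frac12+7\vartheta$ at both endpoints.

For (iii), sum the bounds of (i) on $\gamma$ and $\gamma'$ over blocks of $m$ indices, and use $\|V\|^2=\sum_j\theta_j\langle g_j,V\rangle$. □

## 3. THE ALGORITHM WITH HALPERN WEIGHTS

**Theorem 3.1.** *Let $F:H\to H$ be firmly nonexpansive with $\mathrm{Fix}(F)\ne\emptyset$. Let $\psi_n=(n+1)/(n+2)$ and $|\delta_n|\le\delta$. Then both sequences $\{x_n\}$ and $\{z_n\}$ of (1.2) converge strongly to $P_{\mathrm{Fix}(F)}x_0$, and*
$$\|z_N-Fz_N\|\le\frac{22(1+2\delta)\,\mathrm{dist}(x_0,\mathrm{Fix}(F))}{(N+1)^{3/4}},\quad\forall N\ge1.\tag{3.1}$$

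*Proof.* Put $R'=(1+2\delta)R$, $y_n=p_n-w_n$ and $h_n=(n+1)u_n$. By (2.3),
$$\|w_k-w_j\|\le(1+2\delta)\sqrt{\xi_k-\xi_{j-1}}\qquad(0\le j\le k)\tag{3.2}$$
and $\|w_n-x^*\|\le R'$. Induction gives $\|p_n-x^*\|\le\|z_n-x^*\|\le R'$, so $\|y_n\|\le2R'$.

**Step 1.** We derive an energy inequality. Firm nonexpansiveness and (2.2) give
$$\|u_{n+1}\|^2-\|u_n\|^2+\|u_{n+1}-u_n\|^2\le\frac2{n+2}\langle u_{n+1}-u_n,y_n\rangle.$$
Multiply by $(n+1)(n+2)$ and use $(n+1)y_n=(n+2)(y_{n+1}-u_{n+1}+w_{n+1}-w_n)$. For
$$L_n=(n+1)(n+2)\|u_n\|^2-2\langle h_n,y_n\rangle,$$
we obtain
$$L_{n+1}-L_n+(n+1)^2\|u_{n+1}-u_n\|^2\le2\langle h_{n+1},w_{n+1}-w_n\rangle.\tag{3.3}$$
Here $L_0=0$ and $L_n\ge\frac12\|h_n\|^2-8R'^2$. Define
$$M^2=\max_{n\le N}\Big(\|h_n\|^2+\sum_{j<n}(j+1)^2\|u_{j+1}-u_j\|^2\Big),\qquad I_n=\sum_{j=1}^n\langle h_j,w_j-w_{j-1}\rangle.$$
Summing (3.3) yields
$$M^2\le16R'^2+4\max_{n\le N}I_n.\tag{3.4}$$

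**Step 2.** We bound $I_n$. Since $h_{j+1}-h_j=(j+1)(u_{j+1}-u_j)+u_{j+1}$ and $\|u_{j+1}\|\le M/(j+2)$, we have
$$\sum_{j<N}\|h_{j+1}-h_j\|^2\le4M^2.$$
Let $m=\lceil\sqrt N\rceil$. Split $\{1,\dots,n\}$ into at most $m$ intervals $(a,b]$ of length at most $m$. By summation by parts, one interval contributes
$$\langle h_b,w_b-w_a\rangle-\sum_{a<j<b}\langle h_{j+1}-h_j,w_j-w_a\rangle$$
to $I_n$. By (3.2), this is at most
$$(1+2\delta)\sqrt{\xi_b-\xi_{a-1}}\,\Big[M+\Big(m\sum_{a<j<b}\|h_{j+1}-h_j\|^2\Big)^{1/2}\Big].$$
The numbers $\xi_b-\xi_{a-1}$ add up to at most $2R^2$. The Cauchy–Schwarz inequality therefore gives $I_n\le3\sqrt{2m}\,R'M$. Now (3.4) implies $M\le18\sqrt m\,R'$. Since $m\le\sqrt{2(N+1)}$, this proves (3.1).

**Step 3.** We prove strong convergence. By (2.3), $\{x_n\}$ is a Cauchy sequence. Its limit $\bar x$ lies in every $C_n$, and $w_n\to\bar x$. Hence
$$(n+2)\|z_{n+1}-\bar x\|^2\le(n+1)\|z_n-\bar x\|^2+\|w_n-\bar x\|^2.$$
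Summing shows that $z_n\to\bar x$. By (3.1), $\bar x$ is a fixed point. Since $\|\bar x-x_0\|\le R$, it equals $x^*$. □

**Remark 3.1.** For a fixed anchor, the right-hand side of (3.3) vanishes and one recovers the order $1/n$. The next section shows that the loss caused by this term really occurs.

## 4. THE LOWER BOUND FOR REGULAR WEIGHTS

**Theorem 4.1.** *Suppose that the following conditions hold for all $n\ge0$:*

(R1) *$\psi_n\in[1/2,1)$ and $\left|\dfrac1{1-\psi_{n+1}}-\dfrac1{1-\psi_n}\right|\le K$;*

(R2) *$\delta_n\in[0,1]$.*

*Then there is $c>0$, depending only on $K$ and $\psi_0$, such that*
$$\mathcal R_N\ge\frac{c\,(1-\psi_N)^{1/4}}{\sqrt N\,\log\frac1{1-\psi_N}},\quad\forall N\ge1200.\tag{4.1}$$
*For each $N$, a mapping on a Euclidean space of dimension at most $N$ attains this lower bound. In particular, $\liminf_{N\to\infty}\mathcal R_NN^{3/4}\log N>0$.*

*Proof.* The last assertion follows from (4.1), since $1/\alpha_N\le1/\alpha_0+KN$. We construct runs that satisfy (2.4). Below, $e_0,e_1,e_2$ are orthonormal and $y^{(i)}=\langle y,e_i\rangle$.

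**Step 1.** We show by a planar example that
$$\mathcal R_N\ge\frac{\alpha_{N-1}}{40\sqrt N}.\tag{4.2}$$
Take $u_n=e_0$ for $n<N-2$, and place the origin at $x_{N-2}$. By Lemma 2.2, $x_0=-De_0$ with $(N-2)/4\le D\le N$, and $C_{N-2}=\{y^{(0)}\ge0\}$.

Put $\kappa=3/\sqrt N$ and $u_{N-2}=u_{N-1}=\frac78e_0+\kappa e_1$. We have $z_{N-2}^{(0)}\in[0,\frac12]$ and $w_{N-2}^{(0)}\in[0,1]$. So, on the line $y^{(0)}=0$, cut $N-2$ reads $\kappa y^{(1)}\ge B$ with $\frac16\le B\le1$. Since $B/\kappa^2\le D$, the optimality condition gives $x_{N-1}=(B/\kappa)e_1$. Finally, take
$$u_N=\tfrac78e_0-he_1,\qquad h=\alpha_{N-1}\big(w_{N-1}^{(1)}-p_{N-1}^{(1)}\big)\ge\frac{\alpha_{N-1}\sqrt N}{20}.$$

Then $\kappa=p_{N-2}^{(1)}\le p_{N-1}^{(1)}=p_N^{(1)}\le2\kappa$. Moreover,
$$p_{N-2}^{(0)}\ge p_{N-3}^{(0)}+\tfrac18,\qquad p_{N-1}^{(0)},\,p_N^{(0)}\ge\tfrac{21}{16}\ge p_{N-3}^{(0)}+\tfrac14,$$
and every $p_n^{(0)}$ is at most $4$.

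For $k<N-2\le n$, the first product in (2.4) is at least $\frac1{64}-2\kappa^2\ge0$. For the other pairs $k<n$, it is $0$ or $(\kappa+h)(p_N^{(1)}-p_k^{(1)})\ge0$. The second inequality in (2.4) holds with $q=4e_0+p_N^{(1)}e_1$. Since $\|q-x_0\|\le2N$, Lemma 2.1 gives (4.2).

**Step 2.** We set up the main example. From now on, the constants in $O(\cdot)$ depend only on $K$ and $\psi_0$. Fix $\eta>0$ sufficiently small in terms of these constants, and then an integer $m_0$ sufficiently large in terms of $\eta$. Put
$$\varepsilon=\eta^7,\qquad\beta=\eta^{2/3},\qquad\alpha=\alpha_N,\qquad m=\big\lfloor\sqrt{\varepsilon/\alpha}\big\rfloor.$$
If $m<m_0$, then $1/\alpha_{N-1}\le m_0^2/\varepsilon+K$, and (4.2) proves (4.1). We therefore assume $m\ge m_0$.

Let $n_1=N-2m^2-2$, $n_2=n_1+m^2$ and $n_3=n_2+2$. We have $\varepsilon/2\le\alpha m^2\le\varepsilon$. By (R1), $m^2=O(\varepsilon N)$, so $n_1\ge N/2$. Also,
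$$\alpha_n=(1+O(\varepsilon))\alpha,\qquad\alpha_{n+1}-\alpha_n=O(\alpha^2)\qquad(n_1-1\le n\le N).\tag{4.3}$$
Define
$$\rho=\frac m{\sqrt N},\qquad\lambda=\eta^{-16}\rho\log m,\qquad\kappa=\frac{\alpha\rho^2m^2}{10},\qquad\sigma=\sqrt{\frac{\eta\alpha}m}.$$
Then $\rho=O(\sqrt\varepsilon)$, $\kappa=O(\varepsilon\rho)$, $\rho=O(\varepsilon\lambda)$ and $\lambda\le\varepsilon\rho m^2$.

We work in $H=\mathbb R^3\oplus E$, with $E$ as in Section 2. Its dimension is $m^2+4\le N$. The run has four stages:

| Stage | Indices | $u_n$ |
|---|---|---|
| I | $n<n_1$ | $\lambda e_0$ |
| II | $n_1\le n<n_2$ | $\rho(2e_0+e_1)$ |
| III | $n=n_2,\ n_2+1$ | $\rho e_0+\kappa e_2$ |
| IV | $n=n_3+t,\ 0\le t\le m^2$ | $a_t+\sigma\tau_tg_t$ |

Here $\tau_t=t+m$ and $a_t=-(2-t/m^2)e_1-r_te_2$. The numbers $r_t$ are chosen in Step 3. The first three stages fix the $\mathbb R^3$-component of the anchor. In the last stage, the motion of the anchor in $E$ makes the residual grow.

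Place the origin at $x_{n_1}$. By Lemma 2.2, $C_{n_1}=\{y^{(0)}\ge0\}$ and $x_0=-De_0$ with $N\lambda/8\le D\le N\lambda$. For $n>n_1$, we **provisionally** define $x_n$ as the point of least norm in $C_n\cap\Pi$, where $\Pi=\{y^{(0)}=0\}$. Step 7 shows that this point is $P_{C_n}x_0$.

On $\Pi$, a cut of Stage II is a lower bound for $y^{(1)}$, and this bound is at most $\sqrt5\|p_n\|$. Induction with (2.2) gives $\|p_n\|\le3\rho m^2$, $\|w_n\|\le14\rho m^2$ and
$$p_{n+1}-p_n=u_{n+1}+O(\varepsilon\rho)\qquad(n_1-1\le n\le n_2).\tag{4.4}$$
Consequently,
$$p_n=\rho m^2(2e_0+e_1+O(\varepsilon))\qquad(n_2-1\le n\le n_2+1).\tag{4.5}$$

By (4.5), the last cut of Stage II forces $x_{n_2}^{(1)}>0$. On $\Pi$, cut $n_2$ reads $\kappa y^{(2)}\ge(2+O(\varepsilon))\rho^2m^2$, that is,
$$y^{(2)}\ge J,\qquad J=(20+O(\varepsilon))/\alpha.$$
Since $w_{n_2+1}^{(2)}\ge J$, cut $n_2+1$ gives a negative lower bound for $y^{(2)}$ and is redundant on $\Pi$. Thus
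$$x_{n_2+1}=x_{n_3}=w_{n_3}=\bar x:=x_{n_2}+Je_2.$$
The fixed point will be $q=p_{n_2+1}$.

**Step 3.** We describe Stage IV. Write $\hat u_t,\hat p_t,\hat\alpha_t$ for the quantities with index $n_3+t$. Define
$$f_0=z_{n_3}-\bar x,\qquad f_{t+1}=(1-\hat\alpha_t)(f_t+a_t),$$
and choose $r_t$ so that
$$\langle a_t,f_t\rangle=t+\tfrac12\hat\alpha_t\|f_t\|^2.\tag{4.6}$$
Explicitly,
$$r_t=\frac{t+\frac12\hat\alpha_t\|f_t\|^2+(2-t/m^2)f_t^{(1)}}{-f_t^{(2)}}.$$
If $|r_j|\le11$ for $j<t$, then $f_{j+1}-f_j=O(1)$ and $f_t=-Je_2+O(m^2)$. This gives $r_t=10+O(\varepsilon)$ and continues the induction. By (4.3), the numerator and denominator have increments $O(1)$, and both are of order $1/\alpha$. Therefore
$$\alpha f_t=-20e_2+O(\varepsilon),\qquad r_t=10+O(\varepsilon),\qquad r_{t+1}-r_t=O(\alpha).\tag{4.7}$$

The normals of Stage IV have negative $e_1$- and $e_2$-coordinates. Lowering $y^{(1)}$ and $y^{(2)}$ to their positive lower bounds thus preserves feasibility on $\Pi$ and does not increase the norm. Hence the $\mathbb R^3$-component of $x_{n_3+t}$ is always $\bar x$, and that of $z_{n_3+t}$ is $\bar x+f_t$.

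Let $X_t,W_t,Y_t$ be $\sigma$ times the $E$-components of $x_{n_3+t},w_{n_3+t},p_{n_3+t}$, respectively. Then $X_0=W_0=0$, $Y_0=\sigma^2\tau_0g_0$ and
$$Y_{t+1}-Y_t=\sigma^2\tau_{t+1}g_{t+1}+\hat\alpha_t(W_t-Y_t).\tag{4.8}$$
By (2.1) and (4.6), $X_t$ is the point of least norm satisfying $\langle g_j,X\rangle\ge b_j$ for all $j<t$, where
$$\tau_tb_t=t+\tau_t\langle g_t,Y_t\rangle-\tfrac12\sigma^2\tau_t^2-\frac{\hat\alpha_t}{2\sigma^2}\|Y_t-W_t\|^2+O(1).\tag{4.9}$$
These systems are feasible because $\gamma>0$. The norms $\|X_t\|$ are nondecreasing. Each $X_t$ has the form $\sum_{j<t}\theta_jg_j$, where $\theta_j\ge0$ and constraint $j$ is active whenever $\theta_j>0$.

We claim that
$$b_t\le2,\qquad X_t,W_t\text{ have density }O(1),\qquad Y_t\text{ has density }O(\alpha(t+1)).\tag{4.10}$$
Assume that $b_j\le2$ for $j<t$. If a block $I$ of $m$ consecutive indices contains some $l$ with $\theta_l>0$, then
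$$2\ge b_l=\langle g_l,X_t\rangle\ge\operatorname{sech}(1)\sum_{j\in I}\theta_j.$$
So $X_t$ has density at most $4$. The same holds at earlier times, and hence $W_0,\dots,W_t$ have density at most $12$. The bound for $Y_t$ follows from (4.8) and $\min\{t+1,m\}\tau_t\le2m(t+1)$. Now (4.9) gives $b_t\le1+O(\varepsilon)+O(1/m)\le2$. This proves (4.10).

Suppose that $b_t-\langle g_t,X_t\rangle\le\zeta$ with $0\le\zeta\le2$. Then $X_t+\zeta g_t$ satisfies all constraints up to $t$. The projection inequality gives
$$\|X_{t+1}-X_t\|^2\le\|X_t+\zeta g_t\|^2-\|X_t\|^2=O(\zeta).\tag{4.11}$$
The choice $\zeta=2$ is always allowed, so $\|W_t-X_t\|=O(1)$. By Lemma 2.3(iii), $\|X_t\|^2=O(\tau_t/m)$ and $\|Y_t\|^2=O(\varepsilon^2\tau_t/m)$. Substituting these estimates and (4.3) into (4.9), we obtain
$$\tau_tb_t=t-\frac m{2\eta}\|X_t\|^2+O\Big(\eta^6\tau_t+\frac{\sqrt{m\tau_t}}\eta\Big).\tag{4.12}$$

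**Step 4.** We show that the levels $b_t$ eventually stay positive and cannot rise quickly. Call $t$ *late* if $m\le\eta^6\tau_t$. For late $t$, the error in (4.12) is $O(\eta^2\tau_t)$ at every index $j\le t$. We claim that
$$b_t\ge\beta\qquad\text{for every late }t.\tag{4.13}$$

Let $j\le t$ be the last index with $b_j\ge2\beta$, or let $j=0$ if there is none. In both cases $\tau_jb_j\ge2\beta\tau_j-O(\eta^2\tau_t)$. The point
$$X_j+2g_j+4\beta\sum_{0\le i\le(t-j)/m}g_{j+im}$$
satisfies all constraints with index less than $t$. By Lemma 2.3,
$$\|X_t\|^2-\|X_j\|^2=O\big(1+\beta^2(t-j)/m\big).$$
Since $\beta^2/\eta=\eta^{1/3}$, subtracting (4.12) at $j$ from (4.12) at $t$ gives
$$\tau_tb_t\ge2\beta\tau_j+\tfrac12(t-j)-O(\eta^2\tau_t)\ge\beta\tau_t.$$
This proves (4.13).

Next, let $j\le t$ both be late, with $t-j\le\eta^2\tau_t$. Since $\|X_j\|\le\|X_t\|$ and $b_j>0$, (4.12) gives
$$b_t\le b_j+O(\eta^2).\tag{4.14}$$
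In particular, if $t-2$ is late, then
$$\langle g_{t-1},X_{t-1}\rangle\ge b_{t-2}-O(1/m)\ge b_{t-1}-O(\eta^2).$$
By (4.11),
$$\|W_t-X_t\|=O(\eta)\qquad\text{whenever }t-2\text{ is late}.\tag{4.15}$$

**Step 5.** We verify the first inequality of (2.4) within Stage IV. Let $0\le k<t\le m^2$. Put $d=t-k$, $\omega=\min\{1,d/m\}$ and $\tau=\tau_t$. Note that
$$d=\max\{d,m\}\,\omega\le\tau\omega\le2md,\qquad\tfrac12\|g_k-g_t\|^2=1-\gamma(d)\le\omega^2.$$
We write
$$\langle\hat u_k-\hat u_t,\hat p_t-\hat p_k\rangle=Q_0+Q_1+Q_2,$$
where $Q_0$ is the contribution of $\mathbb R^3$, and $Q_1,Q_2$ come from the two terms on the right of (4.8).

By (2.2) and (4.7), the $\mathbb R^3$-component of $\hat p_{i+1}-\hat p_i$ is
$$-\big(2-(i+1)/m^2\big)e_1+10e_2+O(\varepsilon).\tag{4.16}$$
Also $a_k-a_t=-(d/m^2)e_1+O(\alpha d)$. Hence $Q_0\ge d^2/(2m^2)$. Next,
$$\begin{aligned}
Q_1&=\sigma^2\sum_{i=k+1}^t\tau_i\langle\tau_kg_k-\tau g_t,g_i\rangle
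\ge\sigma^2\Big(\tau_k^2\sum_{j=1}^d\gamma(j)-\tau^2\sum_{j=0}^{d-1}\gamma(j)\Big)\\
&\ge-\sigma^2\Big(\tau^2\omega^2+2\tau d\sum_{j=0}^{d-1}\gamma(j)\Big)\ge-O(\eta\alpha\tau d\omega).
\end{aligned}$$
Finally,
$$Q_2=\sum_{i=k}^{t-1}\hat\alpha_i\langle\tau(g_k-g_t)-dg_k,W_i-Y_i\rangle=O(\alpha\tau d\omega)$$
by (4.10) and Lemma 2.3(iii).

If $\max\{d,m\}\ge\eta^6\tau/2$, then $\alpha\tau d\omega\le2\eta d^2/m^2$. In this case $Q_0$ dominates the possible negative contributions, and we are done.

Assume now that $\max\{d,m\}<\eta^6\tau/2$. All indices in $[k-2m,t]$ are then late, and (4.14) applies to any ordered pair of them. By (4.10) and (4.15),
$$Q_2=\tau\sum_{i=k}^{t-1}\hat\alpha_i\langle g_k-g_t,X_i\rangle+O(\eta\alpha\tau d\omega).\tag{4.17}$$
Fix $i\in[k,t)$. Write $X_i=\sum_{j<i}\theta_jg_j$, and put
$$\Gamma(s)=\sum_{j<i}\theta_j\gamma(s-j).$$
Then $\langle g_k-g_t,X_i\rangle=\Gamma(k)-\Gamma(t)$ and $\Gamma(i)\ge b_{i-1}-O(1/m)\ge\beta/2$. We claim that
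$$\Gamma(i)\le\Gamma(j)+O(\eta^2)\qquad\text{for all integers }j\in[k-2m,i].\tag{4.18}$$
Let $l$ be the largest index with $\theta_l>0$. The function $\Gamma$ decreases on $[l,\infty)$, which settles the case $l\le j$. If $j<l$, then (4.14) gives
$$\Gamma(i)\le\Gamma(l)=b_l\le b_j+O(\eta^2)\le\Gamma(j)+O(\eta^2).$$
This proves (4.18).

Take $j=i-2m$ in (4.18) and apply Lemma 2.3(ii). We get
$$\Gamma(i)-O(\eta^2)\le\tfrac12\Gamma(i)-7m\Gamma'(i),$$
so $-m\Gamma'(i)\ge\Gamma(i)/15$. By Lemma 2.3(i), $m^2|\Gamma''(s)|\le e\,\Gamma(i)$ for $|s-i|\le m$. Therefore
$$-m\Gamma'(s)\ge\Gamma(i)/30\qquad(|s-i|\le m/100).$$
If $d\le m/100$, integration gives $\Gamma(k)-\Gamma(t)\ge\beta\omega/60$.

If $d>m/100$, we use $\Gamma(t)\le\gamma(t-i)\Gamma(i)$, which follows from Lemma 2.3(i). Together with (4.18), this gives
$$\Gamma(k)-\Gamma(t)\ge\tfrac12\beta\big(1-\gamma(t-i)\big)-O(\eta^2).$$
At least half of the indices $i$ satisfy $t-i\ge m/200$.

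In both cases, the sum in (4.17) is at least $c_0\alpha\beta d\omega$ for an absolute constant $c_0>0$. Since $\beta=\eta^{2/3}$,
$$Q_1+Q_2\ge\alpha\tau d\omega\big(c_0\beta-O(\eta)\big)\ge0.$$

**Step 6.** We verify the remaining inequalities of (2.4).

First let $k<n$ belong to Stages I–III. If they lie in the same stage, then $u_k=u_n$. Otherwise, up to a positive factor and an error $O(\varepsilon)$, the vector $u_k-u_n$ equals $e_0$ or $e_0+e_1$. In the same sense, $u_k$ and each increment $p_{j+1}-p_j$ with $j\le n_2$ equal $e_0$ or $2e_0+e_1$; see Lemma 2.2 and (4.4). All the relevant inner products are positive. Summing the increments gives $\langle u_k-u_n,p_n-p_k\rangle\ge0$ and $\langle u_k,q-p_k\rangle\ge0$.

Now consider Stage IV. The $\mathbb R^3$-component of $\hat p_0-q$ is
$$-2e_1+(10+20\delta_{n_2+1})e_2+O(\varepsilon).$$
By (4.10), $\tau_t\langle g_t,Y_t\rangle=O(\varepsilon(t+1))$. Together with (4.7) and (4.16), these facts give
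$$\langle\hat u_t,q-\hat p_t\rangle\ge(96-O(\varepsilon))(t+1)\ge90(t+1).\tag{4.19}$$

For $k$ in Stages I–III, write
$$\langle u_k-\hat u_t,\hat p_t-p_k\rangle=\langle u_k,\hat p_t-p_k\rangle+\langle\hat u_t,q-\hat p_t\rangle+\langle a_t,p_k-q\rangle.$$
The last term is at least $-O(\varepsilon)$, because $q^{(1)}\ge p_k^{(1)}-O(\varepsilon\rho)$ and $q^{(2)}\ge p_k^{(2)}$.

If $k$ lies in Stage I, the first term is nonnegative, since
$$\hat p_t^{(0)}=(1-O(\varepsilon))q^{(0)}\ge\rho m^2\ge p_k^{(0)}.$$
Otherwise it is at least $\langle u_k,\hat p_t-q\rangle\ge-O(\rho(t+1))$. In either case, (4.19) makes the total positive. This completes the proof of (2.4).

**Step 7.** We show that the provisional iterates are the true ones. For $n>n_1$, optimality on $\Pi$ gives
$$x_n=\sum_{n_1\le k<n}\mu_ku_k-\chi e_0,$$
where $\mu_k\ge0$ and only active cuts occur. Let $\mu_{\rm II},\mu_{\rm III},\mu_{\rm IV}$ be the sums of the multipliers in the respective stages.

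Comparing $E$-components gives $\mu_{n_3+j}=\theta_j/(\sigma^2\tau_j)$. By the density bound,
$$\mu_{\rm IV}\le\frac4{\sigma^2m}\sum_{i=1}^{m+1}\frac1i=O\Big(\frac{\log m}{\eta\alpha}\Big).$$
Comparing the $e_1$- and $e_2$-coordinates gives the same bound for $\rho\mu_{\rm II}$ and $\kappa\mu_{\rm III}$. Since $\rho/(\kappa\alpha)\le40N\rho/\varepsilon^2$, it follows that
$$\chi=2\rho\mu_{\rm II}+\rho\mu_{\rm III}=O(\eta^{-15}N\rho\log m)=O(\eta N\lambda)\le D.$$
Thus
$$x_n-x_0=\sum_k\mu_ku_k+(D-\chi)e_0$$
is a nonnegative combination of active normals, one of which is that of the last cut of Stage I. Hence $x_n=P_{C_n}x_0$.

By Lemma 2.1, this run is generated by a firmly nonexpansive mapping $F$ with $Fq=q$. Finally,
$$\|u_N\|\ge\sigma m^2\ge\eta^4\sqrt{m/2},\qquad\|q-x_0\|\le2N\lambda=2\eta^{-16}m\sqrt N\log m.$$
Since $m\le\alpha_N^{-1/2}$, these estimates prove (4.1). □

## 5. EXAMPLES

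In the following examples, $\delta_n\in[0,1]$ and $N\ge1200$. The constant $c>0$ does not depend on $N$ or on the inertial parameters.

**Example 5.1.** Let $1/2\le\psi_n\le\psi<1$, as permitted by (C2) in [8]. Then (R1) holds automatically, and $\mathcal R_N\ge cN^{-1/2}$.

**Example 5.2.** Let $1-\psi_n=(n+b)^{-\theta}$, where $0<\theta<1$ and $b\ge2^{1/\theta}$. Then
$$\mathcal R_N\ge\frac{c}{N^{1/2+\theta/4}\log N}.$$
None of these weights attains the exponent $3/4$.

**Example 5.3.** Let $\psi_n=(n+1)/(n+2)$. Theorems 3.1 and 4.1 give
$$\frac c{N^{3/4}\log N}\le\mathcal R_N\le\frac{66}{N^{3/4}}.$$

**Remark 5.1.** (1) Under (R1) and (R2), the best exponent is exactly $3/4$, and reaching it requires giving up (C2). Algorithm (1.2) then remains polynomially slower in the worst case than the fixed-anchor iteration (1.1).

(2) The rates concern the residual at the last auxiliary iterate $z_N$, and the mapping in Theorem 4.1 depends on $N$. No rate is asserted for the residual at $x_N$.

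(3) We do not know whether the logarithm can be removed, or whether irregular or adaptive weights, or inertial parameters outside $[0,1]$, can give a larger exponent.
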